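# The buffer cost of decentralization in two-user multiaccess broadcast with control sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users with independent Bernoulli arrivals, each with a buffer of $B$ packets, share a collision channel. A user sees its own queue and the past transmission decisions of both users. Packets carry no control information. We ask how many of the $2B$ buffer places a centralized scheduler could give up and still match the optimal decentralized throughput. For fixed arrival rates $p_1,p_2\in(0,1)$ and $B\to\infty$, the answer is $\log_2\ln B+O(1)$ if $p_1+p_2<1$, of order $\sqrt B$ if $p_1+p_2=1$, and $B+O(1)$ if $p_1+p_2>1$. In each case a bound valid for all strategies is matched by an explicit strategy.

## I. Introduction

### A. Motivation

Mahajan [1] points out that control sharing changes character when actions are finite valued. A real-valued action can carry an observation at negligible cost, but a binary action cannot. His example is a two-user multiaccess system with unit buffers, which he solves exactly for equal arrival rates.

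Larger buffers let us measure the cost of signaling. A centralized scheduler balances the two queues, so the buffers act almost as one buffer of size $2B$. Decentralized users need information to do the same. They obtain it through collisions and silences, and each of these wastes a slot. How much of the buffer is effectively lost?

### B. Literature overview

For unit buffers and equal rates, Hluchyj and Gallager [2] found the best window protocol, and Ooi and Wornell [3] computed a numerically matching bound. Mahajan [1] proved optimality by dynamic programming. For infinite buffers, Ouyang and Teneketzis [4] achieve full throughput with a common-information protocol. These results do not determine how fast the optimal throughput approaches its limit as $B$ grows, and we know of no earlier result that does.

The closest work is that of Jagannathan and Modiano [5] on parallel queues. They show that the overflow exponent of longest-queue-first scheduling survives arbitrarily infrequent queue reports. Here the reports consume service slots, we optimize over all ways of signaling, and we work at a finer scale than the exponent.

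Several ideas used below are known. Repeated square roots produce $\log\log$ counts in batched bandits [6] and in infrequent re-solving [7], [8]. Signaling through timing is studied in [9], and exponential tilting is standard [10]. Lemma 2 builds on the conditional independence in [1, Proposition 2], a form of the rectangle property of communication protocols [11].

### C. Contributions of the paper

Theorem 1 determines the cost of decentralization for every fixed pair of rates in $(0,1)$ as $B\to\infty$. In underload the centralized loss exponent is attainable, but the loss is multiplied by a power of $\ln B$, which we find exactly. At critical load decentralization first appears in a term of order $B^{-3/2}$. In overload it halves the exponent.

Section II gives the model and the theorem. Sections III–V treat the three loads, and Section VI concludes. The longer proofs are in the appendices.

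### D. Notation

The users are $i\in\{1,2\}$, and $j$ denotes the user other than $i$. Positive constants $c,C$ depend only on $p_1,p_2$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. Throughout, $B$ is sufficiently large.

Given a reference time, $A^i(s)$ counts the arrivals to user $i$ in the next $s$ slots, and $\Sigma(s)=A^1(s)+A^2(s)-s$.

## II. Multiaccess broadcast with finite buffers

### A. Model and problem formulation

The arrivals $W^i_t$ are independent Bernoulli$(p_i)$ variables, and $q_i=1-p_i$. User $i$ holds $X^i_t$ packets, starting from zero, and chooses $U^i_t\in\{0,1\}$ with $U^i_t\le X^i_t$. The queues evolve as
$$X^i_{t+1}=\min\{B,\;X^i_t-U^i_t(1-U^j_t)+W^i_t\}.$$
A decentralized strategy has the form $U^i_t=g^i_t(W^i_{1:t-1},\mathbf U_{1:t-1})$. These data determine $X^i_{1:t}$. The strategies we construct use only $(X^i_{1:t},\mathbf U_{1:t-1})$, as in [1]. A centralized strategy may use both arrival histories.

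A slot is *wasted* if $U^1_t=U^2_t$. Let $I_t$ indicate this event, and let $L_t$ be the number of packets dropped in slot $t$. Write $Q_t=X^1_t+X^2_t$ for the backlog and $F_t=2B-Q_t$ for the free space. With $\xi_t=W^1_t+W^2_t-1$,
$$Q_{t+1}+L_t=Q_t+I_t+\xi_t. \tag{1}$$

The throughput is $\liminf_T T^{-1}\sum_{t\le T}\mathbb E[1-I_t]$. The *deficit* $\delta$ is $\min\{1,p_1+p_2\}$ minus the throughput. Let $\delta_B$ and $\delta^c_B$ be its infima over decentralized and centralized strategies.

**Problem 1.** Let $B'$ be the smallest buffer size with $\delta^c_{B'}\le\delta_B$. Determine the *buffer cost* $2(B-B')$.

### B. Main result

Put
$$\mu=|1-p_1-p_2|,\qquad v=p_1p_2,\qquad \omega=\frac{q_1q_2}{p_1p_2},\qquad \theta=\max\{\omega,1/\omega\}.$$

**Theorem 1.** Fix $p_1,p_2\in(0,1)$. As $B\to\infty$:

| Load | Centralized deficit | Decentralized deficit | Buffer cost |
|---|---|---|---|
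| $p_1+p_2<1$ | $\Theta(\theta^{-2B})$ | $\Theta\big(\theta^{-2B}(\ln B)^{\log_2\theta}\big)$ | $\log_2\ln B+O(1)$ |
| $p_1+p_2=1$ | $\frac v{2B}+O(B^{-2})$ | $\frac v{2B}+\Theta(B^{-3/2})$ | $\Theta(\sqrt B)$ |
| $p_1+p_2>1$ | $\Theta(\theta^{-2B})$ | $\Theta(\theta^{-B})$ | $B+O(1)$ |

The last column follows from the two before it.

### C. Preliminaries

For a fixed strategy, $\langle\cdot\rangle$ denotes a limiting time average of expectations. We take limits along horizons that attain the throughput and on which all the averages used converge. By (1), $\delta=\langle L_t\rangle$ if $p_1+p_2\le1$, and $\delta=\langle I_t\rangle$ if $p_1+p_2\ge1$. The other of these two averages equals $\delta+\mu$.

Let $\tilde{\mathbb P}$ be the law with independent arrivals of rates $r_1=q_2$ and $r_2=q_1$. Its likelihood ratio for one slot is $\omega^{\xi_t}$. Hence, for a stopping time $\tau$ and a variable $Y\ge0$ determined by the first $\tau$ slots,
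$$\mathbb E[\omega^{\Sigma(\tau)}Y;\tau<\infty]=\tilde{\mathbb E}[Y;\tau<\infty]. \tag{2}$$

**Proposition 1.** The centralized column of Theorem 1 holds.

*Proof.* If a longest queue is always served, the queues differ by at most one after service. Under this rule $I_t=1$ only if $Q_t=0$, and $L_t>0$ only if $F_{t+1}\le1$.

Suppose $\mu>0$. Exponentiating (1) and averaging gives
$$\langle\omega^{Q_{t+1}}(\omega^{L_t}-1)\rangle=(\omega-1)\langle\omega^{Q_t}I_t\rangle,$$
so $\langle\omega^{Q_{t+1}}L_t\rangle\asymp\langle\omega^{Q_t}I_t\rangle$. This yields $\delta\ge c\theta^{-2B}$ for every strategy, and $\delta\le C\theta^{-2B}$ for the longest-queue rule.

Suppose $\mu=0$, so that $\xi_t$ has mean zero and variance $2v$. Define
$$\Gamma=\langle Q_tI_t+F_{t+1}L_t\rangle.$$
Squaring $F_{t+1}-L_t=F_t-I_t-\xi_t$ and averaging gives $4B\delta=2v+2\Gamma+\delta-\langle L_t^2\rangle$. Since $L_t\le L_t^2\le2L_t$, every strategy satisfies
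$$4B\delta\le2v+2\Gamma\le(4B+1)\delta. \tag{3}$$
The longest-queue rule has $\Gamma\le\delta$, and the claim follows. ∎

The lower bounds use decentralization only through the next lemma.

**Lemma 2.** Fix a decentralized strategy and condition on the whole past at some time. The following hold under both $\mathbb P$ and $\tilde{\mathbb P}$.

1. If the next $H$ slots contain no waste with probability $\rho$, then some fixed word $w\in\{1,2\}^H$ is the sequence of successful transmitters with probability at least $\rho^2$.
2. Let $\tau$ be the next slot with a waste or a drop. There are times $\sigma^i_0,\sigma^i_1,\dots$, depending only on the future arrivals of user $i$, with the following property. For every $n$, the probability that $\tau$ is finite and lies outside $\{\sigma^i_l:i=1,2,\ l\le n\}$ is at most $2^{-n}$.

*Proof.* Simulate user $i$ on its own arrivals, pretending that the other user always takes the opposite action. Call the resulting sequence of transmitters its *plan*. The two plans are independent. The simulations are correct as long as the plans agree, and their first disagreement is the first wasted slot.

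Let $P_i$ be the law of the first $H$ letters of plan $i$. By Cauchy–Schwarz,
$$\rho=\sum_wP_1(w)P_2(w)\le\max_w\sqrt{P_1(w)P_2(w)}.$$
This proves part 1.

For each finite word, choose as *default* next letter a most likely continuation of plan 2. For $l\ge1$, let $\sigma^i_l$ be the $l$th time plan $i$ departs from the default. Let $\sigma^i_0$ be the first drop in simulation $i$. These times may be infinite.

If slot $\tau$ is not wasted, it equals some $\sigma^i_0$. Otherwise exactly one plan departs from the default there. So $\tau$ can escape the list only if plan 2 agrees with plan 1 through $n$ departures. Given plan 1, each such agreement has conditional probability at most $1/2$. ∎

## III. The underloaded system

Let $p_1+p_2<1$. Then $\omega=\theta$, and $\Sigma$ has drift $+\mu$ under $\tilde{\mathbb P}$. By (2), each slot wasted on the way to an overflow makes the overflow $\theta$ times more likely. We show that one wasted slot can reduce the free space to about its square root without a drop, and that it cannot do substantially better.

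### Step 1: A lower bound for all strategies

**Lemma 3.** There is a constant $b$ with the following property. Put $n=\lfloor\log_2\ln B\rfloor-b$, $h=2B-n$ and $\sigma=\min\{s:\Sigma(s)=h\}$. For every decentralized strategy and every past,
$$\tilde{\mathbb P}(\text{no drop in the next }\sigma\text{ slots})\le\mu/4.$$

The proof is in Appendix A.

Choose $T_0$, depending on $B$, with $\tilde{\mathbb P}(\sigma>T_0)\le\mu/4$. With reference time $t$, let $\mathcal A_t$ be the event that

- $\sigma\le T_0$ and $\Sigma(s)>0$ for $1\le s\le\sigma$;
- a drop occurs in these $\sigma$ slots;
- $\Sigma(s)<h$ for all $s>\sigma$.

The walk stays positive forever with $\tilde{\mathbb P}$-probability $\mu$, and negative forever with $\mathbb P$-probability $\mu$. So (2) and Lemma 3 give $\mathbb P(\mathcal A_t)\ge\mu^2\theta^{-h}/2$.

The ascents belonging to different events $\mathcal A_t$ are disjoint. Indeed, an ascent starting inside an earlier one would start higher and finish higher, which the earlier event forbids. Each ascent contains a drop, so
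$$\delta_B\ge c\,\theta^{-2B+\log_2\ln B}.$$

### Step 2: A strategy

Fix a large integer $k$, depending only on the rates. Define
$$e(s)=\sqrt{2s\ln s},\qquad f_0=4k,\qquad f_{l+1}=(f_l/\ln f_l)^2,\qquad J=\min\{l:f_l\ge2B\}.$$
For large $k$ we have $f_{l+1}\ge2f_l$. The numbers $x_l=\ln f_l$ satisfy $x_{l+1}=2x_l(1-\ln x_l/x_l)\ge\frac32x_l$. Hence $\sum_l\ln x_l/x_l<\infty$ and $x_l\ge c2^l$, so
$$J\le\log_2\ln B+C. \tag{4}$$

Time is divided into *turns*, and every slot has an *owner*. The owner transmits whenever it has a packet. The other user transmits, or *calls*, exactly when it has at most two free places. Calls are suspended in the first $k-1$ slots of a turn that follows a call. A turn ends with a call or a *silence*, meaning a slot in which nobody transmits.

Ownership is assigned as follows, using a counter $z$.

1. **Low turn.** This is the first turn and every turn after a silence. Set $z=J$. The user who did not own the silent slot owns the first $k$ slots (initially, user 1 does). User 1 owns $\lfloor sr_1/(r_1+r_2)\rfloor$ of the following $s$ slots.
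2. **High turn favoring $i$.** This follows a call by $i$, unless rule 3 applies. With $K=k+z$, user $i$ owns
$$S(s)=\min\{s,\lceil K+r_is+e(s)\rceil\}$$
of the first $s$ slots. At the end of the turn, $z$ becomes $\max\{z-1,0\}$.
3. **Priority turn favoring $i$.** This follows a high turn favoring $i$ that ends with a call by $i$. User $i$ owns every slot.

For large $k$, the increments of $S$ are 0 or 1. Both users can compute the owner from the shared actions.

On a typical path to overflow, a high turn holds the favored queue a little below capacity while the other queue fills. The other user then calls, and the roles reverse.

**Lemma 4.** Under this strategy, a drop occurs only in a slot that starts with $F_t\le k+2$.

The proof is in Appendix B.

### Step 3: Performance of the strategy

For the analysis, mark three kinds of *checkpoints*.

- A *low* checkpoint is the start of a low turn.
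- A *top* checkpoint is the first time since the latest low checkpoint at which $F_t\le f_0$.
- A *high* checkpoint is the start of a high turn, provided $F$ has exceeded $f_0$ ever since the latest low checkpoint.

At a high checkpoint put
$$\lambda=\max\big\{z+1,\ \min\{l:F\le f_l\}\big\},\qquad \beta_z=2-(k+z)^{-1/4}.$$
Define the potential $V=\theta^{-F}\Phi$, where
$$\Phi_{\rm low}=8\theta^{J+2},\qquad \Phi_{\rm high}=\theta^\lambda2^{\lambda-z}\beta_z,\qquad \Phi_{\rm top}=1.$$
A prime refers to the next checkpoint, with $V'=0$ if there is none.

**Lemma 5.** For $k$ large enough, conditionally on the past:

1. $\mathbb EV'\le V$ at high checkpoints and at low checkpoints with $Q>k+1$;
2. $\mathbb EV'\le8\theta^{k+4+J-2B}$ at the other low checkpoints;
3. $\mathbb EV'\le V-\theta^{-f_0}/2$ at top checkpoints.

The proof is in Appendix C.

Sum these inequalities over the checkpoints up to time $T$. Since $V\ge0$, top checkpoints occur at rate at most $C\theta^{J-2B}$.

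By Lemma 4, every drop lies between a top checkpoint and the next silence. In such a stretch, calls are at least $k$ slots apart. If its $s$th slot contains a drop, then $F\le k+3$ after that slot. By (1), the number of drops in the stretch so far is then at most
$$k+4+\Sigma(s)+s/k.$$
For $1/k<\mu$, the supremum of this expression over $s$ has finite mean. So each top checkpoint accounts for at most $C$ drops in expectation. With (4),
$$\delta_B\le C\theta^{-2B+\log_2\ln B}.$$
This proves the first row of Theorem 1.

## IV. The critically loaded system

Let $p_1+p_2=1$. Put $m=\lceil\sqrt B\rceil$ and $M^i(s)=A^i(s)-p_is$. Call $Q_tI_t+F_{t+1}L_t$ the *penalty* of slot $t$. By (3), we must show that the best average penalty $\Gamma$ has order $1/m$.

### Step 1: A lower bound for all strategies

**Lemma 6.** For every decentralized strategy and every past with $F_t\le m+1$, the expected total penalty of the next $m^2$ slots is at least $cm^2$.

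The proof is in Appendix D.

Let $\pi=\langle\mathbf 1\{F_t\le m+1\}\rangle$. Summing Lemma 6 over $t$ counts each slot at most $m^2$ times, so $\Gamma\ge c\pi$.

Apply $\phi(x)=((m-x)^+)^2$ to both sides of $F_{t+1}-L_t=F_t-I_t-\xi_t$. By convexity, the left side is at least $\phi(F_{t+1})+2L_t(m-F_{t+1})$. The conditional mean of the right side is at most
$$\phi(F_t)+(2m+1)I_t\mathbf 1\{F_t\le m\}+2v\mathbf 1\{F_t\le m+1\}.$$
The middle term is at most $Q_tI_t$. Averaging gives $2m\delta\le2\Gamma+\pi\le C\Gamma$. Since $\delta\ge c/B$ by (3), we obtain $\Gamma\ge c/m$. Using (3) again,
$$\delta_B\ge\frac v{2B}+cB^{-3/2}.$$

### Step 2: A strategy

Time is divided into *epochs*. Suppose an epoch starts with queues $x^1,x^2$. With $\kappa=2/\min\{p_1,p_2\}$, put
$$\Delta=x^1-x^2,\qquad d=m+\min\{Q,F\},\qquad \ell=2\lceil\kappa m^{1/2}d^{3/2}\rceil.$$
The epoch lasts $\ell$ slots. Of its first $s$ slots, user 1 owns
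$$\lfloor p_1s+\Delta\chi(s)/4\rfloor,\qquad\text{where }\chi(s)=(2s/\ell-1)^+.$$
This count has increments 0 or 1, because $\ell\ge2\kappa B$.

Only the owner transmits. It does so whenever it has a packet, except that user $i$ stays silent in the $(x^i+1)$th slot that it owns.

Thus user $i$ transmits exactly $x^i$ times before it first leaves an owned slot unused. This happens within the first $\lfloor\kappa B\rfloor$ slots, whose ownership does not depend on the state. Both users therefore learn $\Delta$ and $\ell$ before they need them.

### Step 3: Performance of the strategy

Let $h=\Delta^8/d^6$, and let $h'$ be its value at the start of the next epoch. Let $d(s)$ be the value of $m+\min\{Q,F\}$ after $s$ slots.

**Lemma 7.** Conditionally on the past at the start of an epoch:

1. $\mathbb Eh'\le h/2+Cm^2$;
2. the expected penalty of the epoch is at most $C(m^2+h)$;
3. with probability at least $1/2$, $d(s)\le Cd$ for all $s\le\ell$.

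The proof is in Appendix E.

Let $\nu$ be the rate at which epochs start. Parts 1 and 2, summed over epochs, give $\Gamma\le Cm^2\nu$.

To bound $\nu$, choose $\psi$ on $\{-1,\dots,2B+2\}$ with $\psi(-1)=\psi(0)=0$ and second differences
$$\psi''(x)=m^{-1/2}\big(m+\min\{x,2B-x\}^+\big)^{-3/2}.$$
Its first differences are at most $C/m$. Applying $\psi$ to (1) and averaging gives
$$v\langle\psi''(Q_t+I_t)\rangle\le C\delta/m.$$
By part 3, the expected sum of $\psi''(Q_t+I_t)$ over an epoch is at least $c$. So $\nu\le C\delta/m$ and $\Gamma\le Cm\delta$. Now (3) yields
$$\delta_B\le\frac{2v}{4B-Cm}\le\frac v{2B}+CB^{-3/2}.$$
This proves the second row of Theorem 1.

## V. The overloaded system

Let $p_1+p_2>1$. Define shares $\alpha_i$ by $\theta^{\alpha_i}=p_j/q_i$. Then $\alpha_1+\alpha_2=1$. Moreover, $\theta^{\alpha_i-W^i_t}$ is the likelihood ratio of Bernoulli$(r_i)$ to Bernoulli$(p_i)$. Jensen's inequality under each law gives $r_i<\alpha_i<p_i$.

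### Step 1: A lower bound for all strategies

**Lemma 8.** Let $H=\lceil\theta^B\rceil$. From any state, any fixed word $w\in\{1,2\}^H$ is the sequence of successful transmitters with probability at most $1-c$.

The proof is in Appendix F.

By part 1 of Lemma 2, every block of $H$ slots contains a waste with probability at least $c/2$. Hence $\delta_B\ge c\theta^{-B}$.

### Step 2: A strategy and its performance

Let user 1 own $\lfloor\alpha_1t\rfloor$ of the first $t$ slots. Only the owner transmits, and it does so whenever it can. User $i$ owns at most $\alpha_in+1$ of any $n$ consecutive slots.

Suppose the owner $i$ of slot $t$ is empty and was last full $n$ slots earlier. Then at most $\alpha_in+1-B$ packets reached it in those $n$ slots. Apply the maximal inequality to the mean-one martingale $\prod\theta^{\alpha_i-W^i}$, read backward from $t$. It shows that this happens for some $n$ with probability at most $\theta^{1-B}$.

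The probability that the owner is empty and has never been full tends to zero as $t\to\infty$, since $\alpha_i<p_i$. So $\delta_B\le\theta^{1-B}$, which completes the proof of Theorem 1.

## VI. Discussion and Conclusion

The three answers reflect three prices for a wasted slot. In underload it costs one buffer place, and $\log_2\ln B+O(1)$ signals are needed to fill both buffers together. At critical load a wasted slot near capacity costs almost a whole packet, and the best strategies tolerate an imbalance of order $\sqrt B$. In overload every wasted slot is lost throughput, and an open-loop schedule is optimal up to a constant factor in the deficit.

With two users, idle/success/collision feedback reveals the other user's action. Theorem 1 therefore also holds for that feedback model.

The results are asymptotic. We have not determined the implied constants, and they are not uniform as $p_1+p_2\to1$. Lemma 2 uses the fact that, in a successful slot, one user's action determines the other's. Three or more users would need a different argument.

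## Appendix A: Proof of Lemma 3

Work under $\tilde{\mathbb P}$. Put $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the slots with a waste or a drop. They are finite because $\Sigma(s)\to\infty$. Let $D_l=1+|h-\Sigma(\tau_l)|$. We first show that, for $\varepsilon\le1/2$,
$$\tilde{\mathbb P}\big(D_{l+1}\le\varepsilon\sqrt{D_l}\ \big|\ \text{past through }\tau_l\big)\le C\sqrt\varepsilon. \tag{5}$$

On this event $D_{l+1}\le D_l/2$, so $\tau_{l+1}-\tau_l\ge D_l/2$. Take one of the candidate times in part 2 of Lemma 2, and condition on the arrivals of the user who determines it. If it is finite and at least $D_l/2$, the other user's arrival count up to that time is binomial, with atoms at most $C/\sqrt{D_l}$. At most $2\varepsilon\sqrt{D_l}$ values of that count give the event.

Using the candidates of index at most $N$, the probability in (5) is thus at most $C(N+1)\varepsilon+2^{-N}$. Taking $N=\lceil\log_2(1/\varepsilon)\rceil$ proves (5).

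Put $Z_l=(2^{-l}\ln B-\ln D_l)^+$. Then $Z_0=0$ and
$$Z_{l+1}\le\tfrac12Z_l+\big(\tfrac12\ln D_l-\ln D_{l+1}\big)^+.$$
By (5), the last term has bounded mean. So $\tilde{\mathbb E}Z_l\le C$ for all $l$, with $C$ independent of $b$.

Suppose there is no drop through slot $\sigma$, and let $l$ be the first index with $\tau_l>\sigma$. Before slot $\tau_l$ there are $l-1$ wastes and no drops. By (1),
$$h+l-1\le2B,\qquad \Sigma(\tau_l-1)+l-1\le2B.$$
Hence $u=n+1-l\ge0$ and $\Sigma(\tau_l)\le h+u+1$.

Except with probability at most $\theta^{-b}$, the walk never falls below $h-b$ after $\sigma$. In that case, for $b\ge3$,
$$\ln D_l\le\ln(b+u+2)\le2^{u+b-2},\qquad 2^{-l}\ln B\ge2^{u+b-1}.$$
So $Z_{n+1-u}\ge2^{u+b-2}$. Markov's inequality and a sum over $u$ bound the probability of no drop by $\theta^{-b}+C2^{-b}$. Choose $b$ large. ∎

## Appendix B: Proof of Lemma 4

Let $Y^i=B-X^i$, evaluated at the start of a slot. User $i$ drops a packet only if $Y^i=0$ and it does not succeed.

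Once calls are allowed, a user with $Y\ge2$ has $Y\ge2$ in every later slot of the turn. Indeed, in a slot that does not end the turn, it either succeeds or has $Y\ge3$.

No silence occurs while calls are suspended, since the owner began the turn with at least $B-3$ packets. So both users begin a low turn with $Y\ge2$, and a low turn has no drops.

Consider a turn favoring $i$. Initially $Y^i\le3$, so $Y^i\le k+2$ in the first $k$ slots. User $j$ either calls in slot $k$ or has $Y^j\ge2$ from then on. Thus, throughout the turn,
$$Y^j\le1\ \Longrightarrow\ Y^i\le k+2. \tag{6}$$
This covers drops by $j$. If $i$ drops a packet in a slot it owns, then $j$ is calling and $F\le2$.

Finally, suppose $i$ drops a packet in a slot it does not own. The turn is then high. The slot is the first in the turn that $i$ does not own, since otherwise $Y^i\ge2$. Up to that slot, $Y^i$ has not decreased and $Y^j$ has not increased. So $i$ began the turn with $Y^i=0$, and it made the preceding call with $Y^i\le1$.

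The preceding turn was therefore not low, and by rule 3 it favored $j$. Applying (6) to that turn gives $Y^j\le k+2$ at the call. Since $j$ has not succeeded since then, $F\le k+2$ at the drop. ∎

## Appendix C: Proof of Lemma 5

Constants in this appendix do not depend on $k$.

After a top checkpoint, the next checkpoint is low and has $F'\ge B-1$. So $V'\le8\theta^{J+3-B}\le\theta^{-f_0}/2$, while $V\ge\theta^{-f_0}$. This proves part 3.

From any other checkpoint to the next there are no drops, by Lemma 4. Let $N$ count the wasted slots. Then $N\le1$ from a low checkpoint and $N\le2$ from a high one. By (1) and (2),
$$\mathbb EV'=\theta^{-F}\tilde{\mathbb E}[\theta^N\Phi'].$$
Part 2 follows, because $\Phi'\le\Phi_{\rm low}$ after a low checkpoint. For part 1 we must show $\tilde{\mathbb E}[\theta^N\Phi']\le\Phi$.

Let $\mathcal G_K$ be the event that $|A^i(s)-r_is|\le e(s)$ for both users and all $s\ge K$. Hoeffding's inequality gives $\tilde{\mathbb P}(\mathcal G_K^c)\le CK^{-3}$. Take $k$ so large that, for $s\ge k$ and both $i$,
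$$2e(s)\le\mu s/2,\qquad r_is-e(s)>\frac{r_is}{r_1+r_2}+1. \tag{7}$$

*Low checkpoint with $Q>k+1$.* The owner of the preceding silence has at most one packet. So the other user can fill its first $k$ slots. On $\mathcal G_k$, (7) keeps both queues nonempty afterwards. The next checkpoint is then top, or high with $z=J$ and $\lambda=J+1$. Thus
$$\tilde{\mathbb E}[\theta^N\Phi']\le4\theta^{J+2}+Ck^{-3}\Phi_{\rm low}\le\Phi_{\rm low}.$$

*High checkpoint favoring $i$, on $\mathcal G_K$.* Suppose $s$ slots have passed without ending the turn or reaching a top checkpoint. Then $\Sigma(s)\le F$, so (7) gives $s\le s^*=\max\{K,2F/\mu\}$. Also
$$Y^i\le3+S(s)-A^i(s)\le y:=K+4+2e(s^*).$$
We have $y<B$ for large $B$, so user $i$ is never empty. Moreover,
$$K\le k+\lambda-1\le f_{\lambda-1}/4,\qquad e(s^*)\le e(2f_\lambda/\mu)\le Cf_{\lambda-1}/\sqrt{\ln f_{\lambda-1}}.$$
Hence $y+2\le f_{\lambda-1}$ for large $k$.

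If $j$ owns slot $s+1$, then $s\ge S(s)\ge K+r_is+e(s)$. This gives $Y^i\ge K$, so $i$ does not call. It also gives
$$X^j\ge A^j(s)-s+S(s)\ge\mu s+K,$$
so there is no silence. Unless a top checkpoint comes first, the turn therefore ends with a collision caused by a call of $j$, and $F'\le y+2\le f_{\lambda-1}$.

In either case $N\le1$. If the next checkpoint is high, then $\lambda'\le\lambda-1$; for $z=0$ this uses that $F'>f_0$ forces $\lambda\ge2$. With the convention $\beta_{-1}=\beta_0/2$, we obtain
$$\theta^N\Phi'\le\theta^\lambda2^{\lambda-z}\beta_{z-1}\quad\text{on }\mathcal G_K. \tag{8}$$

*High checkpoint, off $\mathcal G_K$.* Let $G=\sup_{s\ge0}(-\Sigma(s))$, which is geometric under $\tilde{\mathbb P}$. Put $\gamma=\lceil\log_2(1+G)\rceil$. Up to the next checkpoint, the free space is at most $F+G\le f_{\lambda+\gamma}$.

If that checkpoint is high, then $\lambda'\le\lambda+\gamma$ and $z'\ge z-1$. If it is low, the free space was at least $B$ at the silence, so $J\le\lambda+\gamma+1$. In all cases,
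$$\theta^N\Phi'\le C(2\theta)^\gamma\,\theta^\lambda2^{\lambda-z}.$$
The variable $(2\theta)^\gamma$ has bounded second moment. Cauchy–Schwarz and (8) now give
$$\tilde{\mathbb E}[\theta^N\Phi']\le\theta^\lambda2^{\lambda-z}\big(\beta_{z-1}+CK^{-3/2}\big).$$
Since $\beta_z-\beta_{z-1}\ge K^{-5/4}/4$, this is at most $\Phi_{\rm high}$ for large $k$. ∎

## Appendix D: Proof of Lemma 6

Put $H=m^2$. As long as there has been no waste and $|\Sigma|\le x$, equation (1) shows that the $l$th dropped packet carries a penalty of at least $l-x$. So $3x$ such drops carry a total penalty of at least $2x^2$.

Let $\mathcal E_i$ be the event that $\max_{s\le H}|\Sigma(s)|\le m$ and $M^i(H)\ge5m$. By Donsker's theorem and the full support of planar Wiener measure, $\mathbb P(\mathcal E_i)\ge4\gamma$ for both $i$ and some constant $\gamma>0$.

Suppose the probability of a waste in the next $H$ slots is at most $\gamma$. By Lemma 2, some word $w$ is followed with probability at least $1-2\gamma$. Some user $i$ appears at most $p_iH$ times in $w$. With probability at least $2\gamma$, the word is followed and $\mathcal E_i$ holds. User $i$ then drops at least $5m-(m+1)\ge3m$ packets, and the penalty is at least $2m^2$.

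Otherwise put $x=\lfloor B/5\rfloor$. By Kolmogorov's inequality, with probability at least $\gamma/2$ there is a waste and $\max_{s\le H}|\Sigma(s)|\le x$. If at least $3x$ drops precede the first waste, the penalty is at least $2x^2\ge B$. If not, then $F\le m+1+4x\le B$ at that waste, whose own penalty is at least $B$. ∎

## Appendix E: Proof of Lemma 7

Let $Z=1+\max_{s\le\ell}(|M^1(s)|+|M^2(s)|)$. The maximal Hoeffding inequality gives
$$\mathbb P(Z>1+x)\le4e^{-cx^2/\ell},\qquad \mathbb EZ^8\le C\ell^4\le Cm^2d^6. \tag{9}$$

Call a drop, or a slot whose owner is empty, a *boundary event*. Let $D^i(s)$ and $E^i(s)$ count these two kinds of event for user $i$. Then
$$X^i(s)=x^i+y^i(s)+E^i(s)-D^i(s),\qquad y^i(s)=(-1)^i\Delta\chi(s)/4+O(Z).$$
The $O(Z)$ term includes the rounding and the deliberate silence.

*Imbalance.* Let $\Delta(s)=X^1(s)-X^2(s)$. Boundary events raise it only in slots that start with $\Delta(s)\le0$. They lower it only in slots that start with $\Delta(s)\ge0$. Apart from them, it moves by $-\Delta\chi(s)/2+O(Z)$.

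Assume $\Delta\ge0$; the other case is symmetric. Look back to the last slot that started with a nonpositive imbalance, or to the start of the epoch if there is none. This gives $\Delta(s)\le\Delta(1-\chi(s)/2)+CZ$. Looking back to the last slot that started with a nonnegative imbalance gives $\Delta(s)\ge-\Delta/2-CZ$. Therefore
$$|\Delta(s)|\le|\Delta|+CZ,\qquad |\Delta(\ell)|\le|\Delta|/2+CZ. \tag{10}$$

*Backlog.* At all times $|\Delta(s)|\le\min\{Q(s),F(s)\}$. When a queue is empty, $Q(s)=|\Delta(s)|$. Looking back to the last slot with an empty owner and using (10) gives $Q(s)\le Q(0)+CZ$. When a queue is full, $F(s)=|\Delta(s)|$, and the same argument with drops gives $F(s)\le F(0)+CZ$. Since $Q+F=2B$,
$$|d(s)-d|\le CZ. \tag{11}$$
As $\ell\le Cd^2$, part 3 follows from (9) and (11).

*Part 1.* Let $C_1$ be the constant in (11). If $C_1Z\le d/10$, use (10) and the inequality $(a/2+b)^8\le(3a/4)^8+(3b)^8$. They give
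$$h'\le h/2+CZ^8/d^6.$$
Otherwise $h'\le d(\ell)^2\le CZ^2\le CZ^8/d^6$. Now apply (9).

*Part 2.* The two deliberate silences contribute at most $4B$. Fix a small constant $\varepsilon$. The event $Z>\varepsilon B$ contributes $O(1)$ in expectation, by (9), because the penalty is at most $6B\ell$ and $\ell\le CB^{7/4}$.

If $Z\le\varepsilon B$, each $y^i$ has oscillation less than $B-1$. So neither queue visits both $0$ and $B$. Each user then has only one kind of boundary event, and their number is at most one plus that oscillation.

Put $Y=|\Delta|+C_2Z$, with $C_2$ large. There are at most $CY$ boundary events. By (10), each has penalty at most $Y$. By (10) and (11), none occurs unless $d\le m+Y$. Their total penalty is thus at most
$$CY^2\mathbf 1\{d\le m+Y\}\le C(m^2+Y^8/d^6).$$
By (9), its mean is at most $C(m^2+h)$. ∎

## Appendix F: Proof of Lemma 8

Some user $i$ appears at least $\alpha_iH$ times in $w$. Drop the index $i$, and let $S(t)$ count its appearances among the first $t$ letters. Call an interval $(a,b]$ *overdrawn* if
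$$S(b)-S(a)-\big(A(b)-A(a)\big)>B.$$
If $w$ is followed, no interval is overdrawn. Let $\rho$ be the probability that some interval in $(0,H]$ is overdrawn. We show that $\rho\ge c$.

The walk $R(t)=\alpha t-A(t)$ has steps of size less than one. Its drift is negative under $\mathbb P$ and positive under $\tilde{\mathbb P}$. The likelihood ratio for this user's arrivals is $\theta^{R(t)}$.

For $0\le a<H$, let $\tau_a$ be the first $t\le H-a$ at which
$$Y_a(t):=S(a+t)-S(a)-A(t)>B,$$
with $\tau_a=\infty$ if there is none. Let $\mathcal E_a$ be the event that $\tau_a<\infty$ and $R(t)>0$ for $1\le t\le\tau_a$.

For each $a$, consider the event that

- $R(a)=\min_{t\le a}R(t)$;
- no interval in $(0,a]$ is overdrawn;
- the arrivals after $a$, re-indexed from 1, lie in $\mathcal E_a$.

These events are disjoint, since an overdrawn interval is completed before the next running minimum. By time reversal, the first condition has probability at least $c_0=\mathbb P(\sup_tR(t)\le0)>0$. The third is independent of the first two. Hence
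$$\rho\ge(c_0-\rho)\sum_a\mathbb P(\mathcal E_a). \tag{12}$$

Let $\sigma_x=\min\{t\ge0:R(t)\ge x\}$ and $\sigma=\sigma_{B+2}$. For a large integer constant $K$, let $\mathcal R$ be the event that $R(t)>0$ for all $t\ge1$ and
$$\sigma-\sigma_{B+2-l}\le K(l+1)\qquad(0\le l\le B+2).$$
By the strong Markov property and Hoeffding's inequality, the $l$th condition fails with $\tilde{\mathbb P}$-probability at most $e^{-cK(l+1)}$. So $\tilde{\mathbb P}(\mathcal R)\ge c$ when $K$ is large.

Fix a path in $\mathcal R$, so that $\sigma\le K(B+3)$. For $0\le a\le H-\sigma$, put
$$\eta_a=S(a+\sigma)-S(a)-\alpha\sigma+2.$$
Telescoping and $S(H)\ge\alpha H$ give
$$\sum_a\eta_a\ge2H-2\sigma^2-2\sigma\ge H.$$

We have $Y_a(\sigma)\ge B+\eta_a$, and $Y_a$ rises by at most one per slot. In particular $\eta_a\le\sigma$. If $\eta_a>0$, then $\tau_a\le\sigma$ and $R(\tau_a)\le B+3$. If $\eta_a>K(l+1)$, then $\tau_a\le\sigma_{B+2-l}$ and $R(\tau_a)\le B+3-l$. Taking $l=\max\{0,\lceil\eta_a/K\rceil-2\}$ shows that
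$$\theta^{-R(\tau_a)}\mathbf 1_{\mathcal E_a}\ge c\,\theta^{-B}\eta_a^+.$$
Changing measure,
$$\sum_a\mathbb P(\mathcal E_a)=\tilde{\mathbb E}\sum_a\theta^{-R(\tau_a)}\mathbf 1_{\mathcal E_a}\ge c\,\theta^{-B}H\,\tilde{\mathbb P}(\mathcal R)\ge c.$$
By (12), $\rho\ge c$. ∎
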